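# Sharp Worst-Case Tracking-Error Bounds for Plant-Independent Predictive Control with Short Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Swensen and Hosseinzadeh train a Neural Network (NN) to imitate a one-step-ahead predictive controller, and argue that one scalar parameter makes the tracking error arbitrarily small. This paper asks how small any scheme of this kind can make that error. We allow every static law that knows the plant only through its $N$-step predictions, with inputs applied up to an error $\varepsilon$. The plants are linear, with $p$ orthonormal input directions and $n=\nu p$ states. The state matrix and the inverse of the $\nu$-step controllability matrix have norm at most $L\ge2$. For fixed $\nu\ge2$ and $p\ge30\nu$, the optimal worst-case steady-state error is $L^{\Theta(n)}\varepsilon$ for every $N<\nu$. For $N\ge\nu$ it is bounded independently of $n$. The exponential rate is attained by a discontinuous one-step law that stores its memory in the low-order digits of the state. Avoiding this rate by plant-specific tuning takes $\Theta(n^2\log L)$ bits. We also give a topological obstruction to imitating short-horizon laws with continuous NNs.

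## 1. Introduction

Predictive controllers are often replaced by NNs to save computation. The NN reproduces the input only approximately, so the predictive controller must tolerate input errors. Short horizons are attractive in this setting, since training data are cheaper to generate and model errors have less time to accumulate.

Li, Swensen and Hosseinzadeh [1, 2] use a horizon of one and optimize a Lyapunov matrix together with the input. Their optimization problem sees the plant only through the one-step prediction, and its weights need not be matched to the plant. They state that it stabilizes every stabilizable linear plant. They also state that a scalar $\theta$ makes the tracking error arbitrarily small despite imitation errors. Section 5 identifies gaps in that argument. The larger question is whether different costs, constraints or auxiliary variables could give such a guarantee.

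A terminal equality constraint gives stability once the horizon reaches the controllability index [3]. Worst-case limitations of finite-horizon LQR are studied in [4], for that particular family of controllers. The closest results for general controllers come from adaptive control:

- Chen and Hazan [5] prove that controlling an unknown plant can incur a transient cost $2^{\Omega(n)}$.
- For unknown fully actuated plants, a controller with memory achieves an $\ell_2$-gain of the form $(nL)^{O(n)}$ [6].
- Learning can be exponentially hard in the controllability index [7].
- Nonlinear dynamic feedback stabilizes any compact set of stabilizable plants, whereas static state feedback may fail [8].

These results do not determine the steady-state error of a static controller that receives exact predictions. This paper determines it up to constants in the exponent, for a fixed controllability index $\nu$. For the plants of Section 2, the key contributions are:

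i) a static one-step law that is exponentially stabilizing and has steady-state error at most $L^{300\nu^2n}\varepsilon$ (Theorem 1);

ii) for $p\ge30\nu$, a lower bound $\frac19L^{n/(3200\nu^2)}\varepsilon$ for all static laws with $N<\nu$, which survives $n^2\log_2L/(1600\nu^2)$ bits of plant-specific tuning (Theorem 3);

iii) two plants for which a law with $N<\nu$ cannot both tolerate input errors of size $2\varepsilon$ and be uniformly imitated within $\varepsilon$ by continuous NNs, even with a separate NN for each plant (Theorem 4).

Several ingredients are classical. Signalling through the state goes back to Witsenhausen [9]. The estimator is projected least squares, with the determinant argument used in online learning [10]. Conditioning a random matrix on adaptive queries is a standard lower-bound technique; see, e.g., [11]. Theorem 4 combines degree obstructions to stabilization [12] with the sign ambiguity familiar from adaptive control [13].

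Section 2 formulates the problem. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 revisits the pendulum of [1], and Section 6 discusses limitations.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_P=\sqrt{x^\top Px}$. The smallest singular value is $\sigma_{\min}$. An $\eta$-net is a maximal $\eta$-separated subset. By comparing volumes, it has at most $(1+2R/\eta)^d$ points in a ball of radius $R$ of a $d$-dimensional normed space.

## 2. Problem Statement

Fix integers $\nu\ge2$ and $p\ge1$ and a real number $L\ge2$, and let $n=\nu p$. Consider regulation to the origin of
$$x(t+1)=Ax(t)+B\big(u(t)+\Delta u(t)\big),\tag{1}$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^p$, and $\Delta u(t)$ is the imitation error.

**Assumption 1.** $\|A\|\le L$ and $B^\top B=I_p$.

**Assumption 2.** The square matrix $\mathcal C(A)=[A^{\nu-1}B\ \cdots\ AB\ \ B]$ satisfies $\sigma_{\min}(\mathcal C(A))\ge1/L$.

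Let $\Sigma$ be the set of pairs $(A,B)$ satisfying both assumptions. The case $\nu=2$ has two states per input, like the examples of [1].

Knowing the $N$-step prediction from $x$ for every input sequence is equivalent to knowing
$$\mathcal D_N(x)=(x,Ax,\dots,A^Nx;\ B,AB,\dots,A^{N-1}B).$$
For $N\ge1$, an *$N$-step law* is a Borel map $\kappa$, used as $u=\kappa(\mathcal D_N(x))$. The map may depend on $n,\nu,L$ and the error level, but is otherwise plant-independent.

**Remark 1.** For a linear plant, the problem solved in [1] is
$$\min_{u,\;P\succ0}\ \|x^+\|_{Q_x}^2+\|u\|_{Q_u}^2+\|x\|_P^2\quad\text{s.t.}\quad x^+=Ax+Bu,\quad \|x^+\|_P-\|x\|_P\le-\theta\|x\|,\tag{2}$$
with $Q_x\succeq0$, $Q_u\succ0$ and $\theta>0$. Any Borel rule that selects an exact or approximate solution from the problem data is a one-step law. This remains true after any plant-independent change of the cost or constraints.

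Let $\vartheta(\kappa,A,B,\varepsilon)$ be the supremum of $\limsup_{t\to\infty}\|x(t)\|$ over all initial states and all errors with $\|\Delta u(t)\|\le\varepsilon$. This is the best guarantee that uses only the size of the imitation error.

**Problem 1.** Determine $\vartheta_N(\varepsilon)=\inf_\kappa\sup_{(A,B)\in\Sigma}\vartheta(\kappa,A,B,\varepsilon)$, where $\kappa$ ranges over $N$-step laws.

## 3. One-Step-Ahead Predictive Control

### 3.1. Control Structure

The law emulates an adaptive controller with finitely many internal states. It writes the internal state into $B^\top x(t+1)$ and reads it back at the next step. Set
$$\Gamma=L^{5\nu},\quad\beta=\Gamma^{-6},\quad\Lambda=10L^{\nu+1},\quad H=\Gamma^{15},\quad Q=\lceil\Gamma^{33\nu n}\rceil,\quad J=\lceil7\log_2\Gamma\rceil.$$
Note that $\Gamma\ge16L^{2\nu+2}\ge1024$.

**Lemma 1 (Writing into the State).** There is a Borel map $\mathrm{Dec}:\mathbb R^p\to\{0,\dots,Q-1\}^p$ with the following property. Given $r>0$, $\|z\|\le Hr$ and a label $\omega$, one can choose $z'$, as a Borel function of these data, such that
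$$\|z'-z\|\le r,\qquad\|z'\|\ge r/4,\qquad \mathrm{Dec}(z'+e)=\omega\ \text{ whenever }\ \|e\|\le\frac{r}{128HQ\sqrt p}.$$

*Proof.* Let $h=1/(4H)$. Define the $i$th digit of $\mathrm{Dec}(z)$ as $\lfloor Q\ln|z_i|/h+1/2\rfloor\bmod Q$, or as $0$ if $z_i=0$.

Let $\zeta_i=\operatorname{sgn}(z_i)\max\{|z_i|,r/(4\sqrt p)\}$, with $\operatorname{sgn}0=1$. Then $\|\zeta-z\|\le r/4$ and $\|\zeta\|\le5Hr/4$. Put $z_i'=\zeta_i\exp(t_i)$, where $t_i\in[0,h)$ is determined by $Q\ln|z_i'|/h\in\omega_i+Q\mathbb Z$. Then $\|z'-\zeta\|\le2h\|\zeta\|\le5r/8$, and the first two claims follow.

An admissible $e$ has $|e_i|/|z_i'|\le h/(8Q)$. It therefore changes $Q\ln|z_i'|/h$ by at most $1/4$. ∎

**Grid.** Let $\mathcal G$ be a $\beta$-net of the ball of radius $\Gamma$ in $\mathbb R^n$, so that $|\mathcal G|\le\Gamma^{8n}$. Write $\langle z\rangle$ for the point of $\mathcal G$ nearest to $z$, breaking ties in a fixed order.

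**Estimator.** Given a list $\mathcal L$ of pairs $(a_i,b_i)\in\mathcal G^2$, start from $V_0=\beta^2I_n$ and $\hat A_0=0$, and set
$$V_i=V_{i-1}+a_ia_i^\top,\qquad M_i=\hat A_{i-1}+(b_i-\hat A_{i-1}a_i)a_i^\top V_i^{-1},$$
$$\hat A_i=\arg\min_{\|M\|\le L}\|(M-M_i)V_i^{1/2}\|_F.$$
The last of these matrices is the estimate $\hat A$ associated with $\mathcal L$.

**Plan.** Given $\hat A$ and $\|a\|\le2$, define $\mu=(\mu_0,\dots,\mu_{\nu-1})\in(\mathbb R^p)^\nu$ as follows.

- *Steering.* If $\sigma_{\min}(\mathcal C(\hat A))\ge1/(2L)$, let $\mu=-\mathcal C(\hat A)^{-1}\hat A^\nu a$.
- *Probing.* Otherwise, let $\mu$ be the first vector in a fixed dense sequence on the sphere of radius $\Lambda$ with $\|\mathcal C(\hat A)\mu\|\le\Lambda/(2L)$.

In both cases $\|\mu\|\le\Lambda$.

**Records.** A record $(\mathcal L,k,a,\iota)$ consists of a list of fewer than $2n$ pairs, a phase $k\in\{0,\dots,\nu-1\}$, a point $a\in\mathcal G$ with $\|a\|\le2$, and a residue $\iota$ modulo $2J+1$. The number of records is at most
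$$|\mathcal G|^{4n}\nu(2J+1)\le\Gamma^{32n^2+2}\le Q^p.$$
After composing with a fixed surjection, we may therefore regard the labels of Lemma 1 as records.

**The law $\kappa^\ast$.** The law receives $x$, $B$ and the prediction $\xi$ of $Ax$. If $x=0$ or $\|\xi\|>2L\|x\|$, it returns $0$. Otherwise it proceeds as follows.

1. Read $(\mathcal L,k,a,\iota)=\mathrm{Dec}(B^\top x)$, and let $j_0=\lceil\log_2\|x\|\rceil$. If $k=0$, set $j=j_0$ and replace $a$ by $\langle x/2^j\rangle$. If $k>0$, let $j$ be the integer with residue $\iota$ and $|j-j_0|\le J$. Call $\rho=2^j$ the *scale*.
2. Compute $\hat A$ from $\mathcal L$, and $\mu$ from $(\hat A,a)$.
3. If $\|\xi-\hat Ax\|>\rho/\Gamma$, declare a *mistake*. In that case append $(\langle x/\rho\rangle,\langle\xi/\rho\rangle)$ to $\mathcal L$, empty the list if it now has $2n$ pairs, and set $k^+=0$. Otherwise set $k^+=k+1\bmod\nu$.
4. Apply Lemma 1 with $z=B^\top\xi+\rho\mu_k$, $r=\beta\rho$ and the record $(\mathcal L,k^+,a,j\bmod(2J+1))$. Return $u=z'-B^\top\xi$.

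Whatever record is read, $\Gamma^{-8}\|x\|\le\rho\le\Gamma^8\|x\|$. Hence $\|z\|\le(2L\Gamma^8+\Lambda)\rho\le Hr$, and Step 4 is well defined. It gives
$$\|u-\rho\mu_k\|\le\beta\rho.\tag{3}$$

### 3.2. Theoretical Analysis

We first bound the number of mistakes. The bound is linear in $n$ although the grid precision does not depend on $n$. This keeps a factor $\log n$ out of the final exponent.

**Lemma 2 (Number of Mistakes).** Let $\|A\|\le L$. Suppose that every pair in a list satisfies
$$\|b_i-Aa_i\|\le\Gamma\beta,\qquad\|b_i-\hat A_{i-1}a_i\|\ge1/(2\Gamma).\tag{4}$$
Then the list has fewer than $2n$ pairs.

*Proof.* Suppose not, and keep the first $m=2n$ pairs. Let
$$\Phi_i=\|(\hat A_i-A)V_i^{1/2}\|_F^2,\qquad h_i=a_i^\top V_{i-1}^{-1}a_i,\qquad\eta_i=b_i-\hat A_{i-1}a_i,\qquad c_i=(\hat A_{i-1}-A)a_i.$$
Projection onto a convex set containing $A$ does not increase the distance to $A$. Also, $a_i^\top V_i^{-1}a_i=h_i/(1+h_i)$. Expanding $\|(M_i-A)V_i^{1/2}\|_F^2$ gives
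$$\Phi_i\le\Phi_{i-1}+\|c_i\|^2+2c_i^\top\eta_i+\frac{h_i\|\eta_i\|^2}{1+h_i}=\Phi_{i-1}+\|b_i-Aa_i\|^2-\frac{\|\eta_i\|^2}{1+h_i}.$$
Since $\Phi_0\le nL^2\beta^2\le m\Gamma^2\beta^2$, summing and using (4) yields
$$\sum_{i=1}^m\frac1{1+h_i}\le8m\Gamma^4\beta^2=8m\Gamma^{-8}.$$
Apply the arithmetic–geometric mean inequality to these terms, and then to the eigenvalues of $V_m$. We obtain
$$(\Gamma^8/8)^{2n}\le\prod_{i=1}^m(1+h_i)=\frac{\det V_m}{\det V_0}\le(1+2\Gamma^{14})^n.$$
This forces $\Gamma^2\le192$, a contradiction. ∎

The next theorem also allows errors in the prediction and in the unactuated states.

**Theorem 1 (Stability and Convergence).** Let $(A,B)\in\Sigma$ and $\varepsilon\ge0$. Suppose that
$$x(t+1)=Ax(t)+B\kappa^\ast\big(x(t),Ax(t)+v(t);B\big)+w(t),$$
where $\|v(t)\|,\|w(t)\|\le\varepsilon$. Then, for every initial state and every $t\ge0$,
$$\|x(t)\|\le L^{100\nu n}\,2^{-t/\nu}\|x(0)\|+L^{300\nu^2n}\varepsilon.$$

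*Proof.* By (3), every step satisfies
$$\|x(t+1)\|\le\Gamma^9\|x(t)\|+\varepsilon.\tag{5}$$
Call a time $t$ *clean* if $\|x(t)\|>R_0:=\Gamma^{30}Q\sqrt p\,\varepsilon$.

*Step 1: records survive clean steps.* At a clean time the four steps of the law are executed, and $\varepsilon\le r/(\Gamma HQ\sqrt p)$. Moreover,
$$B^\top x(t+1)=z'+B^\top\big(w(t)-v(t)\big).$$
By Lemma 1, the record written at time $t$ is the one decoded at time $t+1$, and
$$\|x(t+1)\|\ge r/4-2\varepsilon\ge\Gamma^{-7}\rho.\tag{6}$$

*Step 2: episodes.* Consider an interval of clean times. An *episode* starts at a step with $k=0$ and ends after the first step with $k^+=0$. It lasts at most $\nu$ steps, and uses the same $\hat A$, $a$ and $\mu$ throughout.

Let $\rho$ be its initial scale, and let $\rho\chi_k$ be the state after $k$ steps. Then $1/2<\|\chi_0\|\le1$ and $\|\chi_0-a\|\le\beta$. As long as the scale remains $\rho$, (3) gives
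$$\chi_{k+1}=A\chi_k+B\mu_k+e_k,\qquad\|e_k\|\le2\beta.\tag{7}$$
Together with (6), this implies
$$\Gamma^{-7}\le\|\chi_{k+1}\|\le L^\nu(\Lambda+2)\le11L^{2\nu+1}.\tag{8}$$
The next value of $j_0$ is thus within $J$ of $\log_2\rho$, and the law recovers the same scale if the episode continues. By induction, (7) and (8) hold throughout the episode. In particular, an episode, finished or not, multiplies the norm of the state by at most $\Gamma^2$.

*Step 3: there are fewer than $4n$ mistakes.* Within an episode, both $\chi_k$ and $\xi/\rho$ have norm at most $\Gamma$. Rounding moves each by at most $\beta$. Any appended pair $(a',b')$ therefore satisfies
$$\|b'-Aa'\|\le(L+2)\beta,\qquad\|b'-\hat Aa'\|\ge1/\Gamma-(L+1)\beta,$$
which implies (4).

The list at the start of the first episode is arbitrary, but it is emptied after at most $2n$ mistakes. From then on, Lemma 2 permits at most $2n-1$ further mistakes in the interval.

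*Step 4: a finished episode without a mistake halves the state.* Such an episode has $\nu$ steps, and $\|(A-\hat A)\chi_k\|\le1/\Gamma+\beta$ at each of them. So (7) also holds with $\hat A$ in place of $A$, with errors of norm at most $2/\Gamma$. For both $M=A$ and $M=\hat A$, it follows that
$$\|\chi_\nu-M^\nu a-\mathcal C(M)\mu\|\le L^\nu(\beta+2/\Gamma)\le1/4.\tag{9}$$
For a probing plan, Assumption 2 shows that the two vectors $M^\nu a+\mathcal C(M)\mu$ differ in norm by at least
$$\Lambda/L-\Lambda/(2L)-4L^\nu=L^\nu.$$
This contradicts (9). The plan is therefore a steering plan, and (9) with $M=\hat A$ gives $\|\chi_\nu\|\le1/4\le\|\chi_0\|/2$.

*Step 5: conclusion.* Given $t$, let $t_0\le t$ be the smallest nonnegative integer such that all times in $[t_0,t)$ are clean. This interval splits into:

- fewer than $\nu$ steps before the first episode, each with growth factor at most $\Gamma^{10}$ by (5);
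- at most $4n$ episodes that contain a mistake or are unfinished;
- at least $(t-t_0)/\nu-4n-1$ episodes that halve the state.

Consequently,
$$\|x(t)\|\le\Gamma^{10\nu+8n}2^{4n+1}2^{-(t-t_0)/\nu}\|x(t_0)\|\le\Gamma^{19n}2^{-(t-t_0)/\nu}\|x(t_0)\|.$$
If $t_0=0$, this is bounded by the first term in the theorem. Otherwise time $t_0-1$ is not clean, so $\|x(t_0)\|\le\Gamma^{10}R_0$ by (5). Then
$$\|x(t)\|\le\Gamma^{19n+40}Q\sqrt p\,\varepsilon\le\Gamma^{53\nu n}\varepsilon\le L^{300\nu^2n}\varepsilon.\qquad∎$$

**Remark 2.** Theorem 1 covers some nonlinear plants $x^+=f(x)+Bu$. Suppose that $\|f(x)-Ax\|\le\delta$ for all $x$, with $(A,B)\in\Sigma$. Suppose also that $\|f(x)-Df(x)x\|\le\delta$, as in [1]. With the linearized prediction $\xi=Df(x)x$, the theorem applies with $\varepsilon=2\delta+\sup_t\|\Delta u(t)\|$.

For comparison, classical deadbeat control removes the dependence on $n$ if either the horizon or the amount of tuning is large enough.

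**Theorem 2 (Long Horizon or Full Tuning).**

(a) If $N\ge\nu$, then $\vartheta_N(\varepsilon)\le L^{2\nu^2}\varepsilon$.

(b) There is a family of at most $L^{4\nu n^2}$ linear feedback laws such that every plant in $\Sigma$ has $\vartheta\le2L^{2\nu^2}\varepsilon$ under some member of the family.

*Proof.* Let $E$ be the first block row of $\mathcal C(A)^{-1}$, and let $K=-EA^\nu$. Then $Kx$ is a function of $\mathcal D_\nu(x)$, and $\|K\|\le L^{\nu+1}$.

We have $EA^kB=0$ for $k<\nu-1$ and $EA^{\nu-1}B=I_p$. Stacking $E,EA,\dots,EA^{\nu-1}$ gives an invertible matrix, because its product with $\mathcal C(A)$ is block triangular with identity diagonal. In these coordinates $A+BK$ is a block shift. Thus $(A+BK)^\nu=0$, and
$$\sum_{k<\nu}\|(A+BK)^k\|\le L^{(\nu+2)\nu}\le L^{2\nu^2}.$$
This proves (a).

For (b), take a $\frac12L^{-2\nu^2}$-net of the gains of norm at most $L^{\nu+1}$. It has at most $(6L^{2\nu^2+\nu+1})^{pn}\le L^{4\nu n^2}$ elements. Under the element nearest to $K$, for $t\ge\nu$,
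$$\|x(t)\|\le L^{2\nu^2}\varepsilon+\tfrac12\max_{t-\nu\le s<t}\|x(s)\|.$$
The trajectory is therefore bounded, and taking upper limits proves the claim. ∎

## 4. NN-Based Control

### 4.1. Theoretical Analysis

We now show that the exponential factor in Theorem 1 is unavoidable. A static law can retain information only in the plant state. Input errors can round a state of size $R$ to one of about $(R/\varepsilon)^n$ possibilities. Unless $R/\varepsilon$ is exponentially large, these are too few to describe an unstable plant adequately.

**Theorem 3 (Lower Bound).** Let $N<\nu$, $p\ge30\nu$ and $\varepsilon>0$. Let $\mathcal K$ be a family of at most $L^{n^2/(1600\nu^2)}$ $N$-step laws. There is a plant in $\Sigma$ with the following property. For every $\kappa\in\mathcal K$, there is a map $\pi:\mathbb R^n\to\mathbb R^p$ with
$$\sup_x\|\pi(x)-\kappa(\mathcal D_N(x))\|\le\varepsilon$$
such that every trajectory of $x^+=Ax+B\pi(x)$ satisfies
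$$\max_{t<s\le t+n}\|x(s)\|\ge\frac\varepsilon9\,L^{n/(3200\nu^2)}\qquad\text{for all }t\ge0.$$

*Proof.* Set
$$\ell=\sqrt{L^2-1},\qquad T=\lceil p/20\rceil,\qquad R=\frac\varepsilon9\,\ell^{T^2/(4n)}.$$
Then $\ell\ge\sqrt3$, $\ell>\sqrt L$ and $\nu\le T\le p/15$. In particular, $R$ is at least the claimed bound.

*Step 1: a random plant.* Let $F=\ell U$, where $U$ is a Haar-distributed orthogonal $p\times p$ matrix. Split the state into blocks $x_1,\dots,x_\nu\in\mathbb R^p$, and consider
$$x_1^+=Fx_1+x_2,\qquad x_i^+=x_{i+1}\ \ (2\le i<\nu),\qquad x_\nu^+=u+\Delta u.\tag{10}$$
Here $\|A\|=L$ and $\mathcal C(A)=I_n$, so the plant belongs to $\Sigma$.

Write $y=x_1$. The state $x(t)$ and the tuple $(y(t),\dots,y(t+\nu-1))$ determine each other through
$$x_{i+1}(t)=y(t+i)-Fy(t+i-1),\qquad1\le i<\nu.$$
Furthermore,
$$y(t+\nu)=Fy(t+\nu-1)+u(t)+\Delta u(t).\tag{11}$$
For $k<\nu$, the first block of $A^kx(t)$ is $y(t+k)$, its other blocks are blocks of $x(t)$ or zero, and $A^kB$ does not depend on $F$. Since $N<\nu$, the input $u(t)$ is therefore a Borel function of
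$$y(t),\dots,y(t+\nu-1)\quad\text{and}\quad Fy(t),\dots,Fy(t+\nu-2).\tag{12}$$
The law is not given the term $Fy(t+\nu-1)$ that appears in (11).

*Step 2: growth from a fixed tuple.* Call a tuple *fresh* if its last vector has distance at least $\varepsilon/2$ from the span of the others. Fix a law and a fresh tuple $(y(0),\dots,y(\nu-1))$, both independent of $U$, and set $\Delta u=0$. We claim that
$$\mathbb P\big(\|y(\nu-1+T)\|<R\big)\le(2R/\varepsilon)^{2T}\ell^{-T^2}.\tag{13}$$

Let $S_t=\operatorname{span}\{y(0),\dots,y(t-1)\}$ and $d_t=\operatorname{dist}(y(t),S_t)$. For $t\ge\nu-1$, let $\mathcal F_t$ be generated by $Uy(0),\dots,Uy(t-1)$. By (11), (12) and induction, the vectors $y(0),\dots,y(t)$ and $u(t-\nu+1)$ are $\mathcal F_t$-measurable.

Each query $y(t)$ is thus determined by the earlier answers. By induction and invariance of Haar measure, given $\mathcal F_t$, the restriction of $U$ to $S_t^\perp$ is a uniformly distributed isometry onto $(US_t)^\perp$. When $d_t>0$, we can therefore write
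$$y(t+1)=\ell d_t\zeta+c,$$
where $c$ is $\mathcal F_t$-measurable and $\zeta$ is conditionally uniform on the unit sphere of $(US_t)^\perp$.

Let $\nu-1\le t\le\nu+T-2$, $m=p-4T$ and $m'=\dim(US_t)^\perp$. Then $m+2\le m'\le p$. The space $(US_t)^\perp\cap S_{t+1}^\perp$ has dimension at least $p-2t-1\ge m$. Choose an $\mathcal F_t$-measurable $m$-dimensional subspace of it, with orthogonal projection $\Pi$. Then
$$d_{t+1}\ge\|\ell d_t\Pi\zeta+\Pi c\|.$$

The conditional density of $\Pi\zeta$ is proportional to $(1-\|z\|^2)^{(m'-m-2)/2}$ on the unit ball, so it is radially nonincreasing. Among balls of a given radius, the centered one therefore has the largest probability. It follows that a translation cannot increase a negative moment of $\|\Pi\zeta\|$.

Since $\|\Pi\zeta\|^2$ has the $\mathrm{Beta}(m/2,(m'-m)/2)$ distribution,
$$\mathbb E\big[\|\Pi\zeta\|^{-2T}\mid\mathcal F_t\big]=\prod_{i=1}^T\frac{m'-2i}{m-2i}\le\Big(\frac p{p-6T}\Big)^T\le(5/3)^T\le\ell^T.$$
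Hence $\mathbb E[d_{t+1}^{-2T}\mid\mathcal F_t]\le\ell^{-T}d_t^{-2T}$, and in particular $d_{t+1}>0$ almost surely. Starting from $d_{\nu-1}\ge\varepsilon/2$ and iterating $T$ times gives
$$\mathbb E\big[d_{\nu-1+T}^{-2T}\big]\le(2/\varepsilon)^{2T}\ell^{-T^2}.$$
Markov's inequality proves (13).

*Step 3: choosing the plant.* Assume for now that $R>\varepsilon$. Fix an $(\varepsilon/4)$-net $\mathcal N$ of $\mathbb R^p$. At most $(9R/\varepsilon)^n$ tuples consist of points of $\mathcal N$ of norm below $R$.

Sum (13) over the fresh tuples among them and over $\mathcal K$. Since $2T\le n$, the sum is at most
$$|\mathcal K|(9R/\varepsilon)^{2n}\ell^{-T^2}=|\mathcal K|\,\ell^{-T^2/2}<1.$$
Fix a matrix $U$ for which none of these events occurs.

*Step 4: choosing the errors.* Take any $\kappa\in\mathcal K$ and any initial state. By (11), the first $\nu-1$ errors can successively place $y(\nu),\dots,y(2\nu-2)$ in $\mathcal N$.

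Use the next error to move $y(2\nu-1)$ by $3\varepsilon/4$ directly away from the span of these vectors, and then to round it to $\mathcal N$. This error has norm at most $\varepsilon$, and the resulting tuple is fresh. Set all later errors to zero.

Either some vector of the tuple has norm at least $R$, or Step 3 gives $\|y(2\nu-1+T)\|\ge R$. Since $2\nu-1+T\le n$, every state can be driven into $\{\|x\|\ge R\}$ in between $1$ and $n$ steps. If $R\le\varepsilon$, this holds for every $U$, because one error can make $\|x_\nu^+\|\ge\varepsilon$.

Finally, for each $x$ choose a shortest such error sequence, and let $\pi(x)$ be $\kappa(\mathcal D_N(x))$ plus its first error. Under $\pi$, the shortest remaining length decreases at every step until the set is reached. This applies from every state along every trajectory. ∎

**Remark 3.** Theorems 1 and 3 answer Problem 1. For $1\le N<\nu$ and $p\ge30\nu$,
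$$\tfrac19L^{n/(3200\nu^2)}\,\varepsilon\ \le\ \vartheta_N(\varepsilon)\ \le\ L^{300\nu^2n}\,\varepsilon.$$
For fixed $\nu$, raising the horizon from $1$ to $\nu-1$ can change only the constant in the exponent. One more step removes the dependence on $n$.

**Remark 4.** Tuning a scheme with $b$ bits of information about the plant means choosing from a family of $2^b$ laws. For fixed $\nu$ and large $n$, Theorems 2(b) and 3 show that $\Theta(n^2\log L)$ bits are necessary and sufficient for a dimension-free bound. Tuning $\theta$ and diagonal weights to a fixed number of digits supplies only $O(n)$ bits. A full terminal weight computed from a Riccati equation has order $n^2$ entries, so it is not excluded.

### 4.2. Region of Attraction

The law $\kappa^\ast$ is discontinuous, and the map $\pi$ in Theorem 3 need not be continuous. Continuous NNs face a further obstruction, in every dimension covered by Section 2.

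We use the following theorem of Zabreiko and Krasnosel'skii and of Steinlein [14]. If $\Psi:\mathbb R^n\to\mathbb R^n$ is continuous, $q$ is prime, and an open ball $\Omega$ contains all fixed points of $\Psi^q$, then
$$\deg(I-\Psi^q,\Omega,0)\equiv\deg(I-\Psi,\Omega,0)\pmod q.$$

**Lemma 3.** Let $\Psi:\mathbb R^n\to\mathbb R^n$ be continuous, with $\limsup_t\|\Psi^t(x)\|<R$ for all $x$. Then $I-\Psi$ has degree one on $\Omega_R=\{\|x\|<R\}$.

*Proof.* This is a standard consequence of the cited theorem. By compactness, each compact set $Z$ has an integer $k(Z)$ such that every orbit from $Z$ visits $\Omega_R$ at a time between $1$ and $k(Z)$. With $D=\overline\Omega_R$, the set $Z_0=\bigcup_{0\le k\le k(D)}\Psi^k(D)$ is compact and forward invariant.

Take an open ball $\Omega\supset Z_0$. For every prime $q>k(\overline\Omega)$ we have $\Psi^q(\overline\Omega)\subset Z_0$, so $\deg(I-\Psi^q,\Omega,0)=1$. All periodic points lie in $\Omega_R$. Thus $\deg(I-\Psi,\Omega,0)\equiv1\pmod q$ for all large primes, and excision finishes the proof. ∎

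Let $G_\pm=\operatorname{diag}(\pm1,1,\dots,1)\in\mathbb R^{p\times p}$. Define plants $(A_\pm,B)$ by
$$x_1^+=x_1+G_\pm x_2,\qquad x_i^+=x_{i+1}\ \ (2\le i<\nu),\qquad x_\nu^+=u.$$
Both belong to $\Sigma$, since $\|A_\pm\|=\sqrt2$ and $\mathcal C(A_\pm)$ is orthogonal. Denote their prediction data by $\mathcal D_N^\pm$.

**Theorem 4 (Continuous Imitation).** Let $\kappa$ be an $N$-step law with $N<\nu$, and let $R>0$ and $\varepsilon\ge0$. Suppose that continuous maps $\pi_\pm:\mathbb R^n\to\mathbb R^p$ satisfy
$$\|\pi_\pm(x)-\kappa(\mathcal D_N^\pm(x))\|\le\varepsilon\qquad\text{for }\|x\|=R.$$
Then, for one of the two signs and some constant $c$ with $\|c\|\le\varepsilon$, the system $x^+=A_\pm x+B(\pi_\pm(x)+c)$ has a trajectory with $\limsup_t\|x(t)\|\ge R$.

*Proof.* Let $\mathcal E=\{(y,0,\dots,0):\|y\|=R\}$. On $\mathcal E$ we have $A_\pm x=x$. Also, $A_+^kB=A_-^kB$ for $k\le\nu-2$. The two plants thus have the same data on $\mathcal E$, and $\|\pi_+(x)-\pi_-(x)\|\le2\varepsilon$ there.

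Suppose that the segment between $\pi_+(x)$ and $\pi_-(x)$ contains $0$ for some $x\in\mathcal E$. One endpoint then has norm at most $\varepsilon$. Taking $c$ to be its negative makes $x$ an equilibrium of norm $R$.

Otherwise, let $\Psi_\pm(x)=A_\pm x+B\pi_\pm(x)$ and $S=\operatorname{diag}(G_-,I_{n-p})$. The maps $I-\Psi_+$ and $S(I-\Psi_-)$ have the same first $\nu-1$ blocks. These blocks vanish exactly when $x_2=\dots=x_\nu=0$. At such points, the last blocks are $-\pi_+(x)$ and $-\pi_-(x)$.

The straight-line homotopy between the two maps therefore has no zero on $\|x\|=R$. Since $\det S=-1$,
$$\deg(I-\Psi_+,\Omega_R,0)=-\deg(I-\Psi_-,\Omega_R,0).$$
The degrees cannot both equal one, so Lemma 3 gives the claim with $c=0$. ∎

**Remark 5.** The constant $c$ is a change in the output bias of the NN. Suppose that $\kappa$ guarantees a finite error $\vartheta$ on both plants under input errors of size $2\varepsilon$. Then, on any centered ball of radius greater than $\vartheta$, at least one of its two feedback maps has no continuous $\varepsilon$-imitation, whatever the network size.

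## 5. Example: The Inverted Pendulum

The arguments of [1] have two gaps relevant here. First, the constraint in (2) forces $\lambda_{\max}(P)\ge\theta^2$ whenever $x\ne0$. The bound $3\sqrt{\bar\lambda_P}\,\delta/\theta$ of [1], where $\bar\lambda_P=\sup_t\lambda_{\max}(P^\ast(t))$, is therefore at least $3\delta$. Second, the proof of [1, Theorem 2] compares the optimizer at time $t+1$ with $(u^\ast(t+1),P^\ast(t))$, which need not be feasible at that time.

In fact, the Lyapunov constraint can have no effect on the input. Let $u_0$ minimize the first two terms of (2), and suppose that $x$ and $x^+=Ax+Bu_0$ are linearly independent. For every $s>0$, some $P\succ0$ satisfies
$$\|x^+\|_P=s,\qquad\|x\|_P=\theta\|x\|+s.$$
Every feasible point has $\|x\|_P\ge\theta\|x\|$. By strong convexity in $u$, every minimizing sequence of (2) therefore has $u\to u_0$, for every $\theta$.

The pendulum of [1] is
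$$x_1^+=x_1+0.1x_2,\qquad x_2^+=x_2+0.1g\sin x_1+0.1u,$$
with $Q_x=2I_2$, $Q_u=0.1$, and the Jacobian at $x$ in place of $A$. Here $u_0=-\frac53(x_2+0.1gx_1\cos x_1)$. Under this feedback, the Jacobian at the origin is
$$M=\begin{bmatrix}1&0.1\\ g/12&5/6\end{bmatrix},\qquad\det(I_2-M)=-g/120<0.$$
Thus $M$ has a real eigenvalue greater than one, and $u_0$ leaves the upright position unstable. This calculation concerns the limit of exact minimization. It does not describe the numerical solutions used in the experiments of [1].

## 6. Conclusion

For the class $\Sigma$ with fixed controllability index $\nu$ and $p\ge30\nu$, static plant-independent predictive laws have optimal worst-case error $L^{\Theta(n)}\varepsilon$ at every horizon below $\nu$. One prediction step attains this rate. A horizon of $\nu$, or order $n^2\log L$ bits of tuning, gives a bound independent of the dimension. Continuous imitation of short-horizon laws meets a separate obstruction, already with two states and one input.

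The main limitation is that the bounds match only up to a factor depending on $\nu$ in the exponent. The constants are not optimized, and Theorem 3 is informative only in high dimension. The law $\kappa^\ast$ needs very high numerical precision and is not proposed for implementation. The case $n\ne\nu p$ is not treated.

## References

[1] A. Li, J. P. Swensen, M. Hosseinzadeh, "Provably-stable neural network-based control of nonlinear systems," arXiv:2502.00248.

[2] A. Li, J. P. Swensen, M. Hosseinzadeh, "A guaranteed-stable neural network approach for optimal control of nonlinear systems," arXiv:2501.17333.

[3] D. L. Kleinman, "Stabilizing a discrete, constant, linear system with application to iterative methods for solving the Riccati equation," *IEEE Trans. Automat. Control* 19, 1974.

[4] "Performance estimation reveals worst-case limitations of finite-horizon LQR," arXiv:2612.24277.

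[5] X. Chen, E. Hazan, "Black-box control for linear dynamical systems," *COLT*, 2021.

[6] X. Chen, U. Ghai, E. Hazan, A. Megretski, "Robust online control with model misspecification," arXiv:2107.07732.

[7] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. J. Pappas, "Learning to control linear systems can be hard," arXiv:2205.14035.

[8] A. Shakouri, M. Heidema, H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010.

[9] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control* 6, 1968.

[10] E. Hazan, A. Agarwal, S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning* 69, 2007.

[11] M. Simchowitz, A. El Alaoui, B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[12] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

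[13] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Systems & Control Letters* 3, 1983.

[14] P. P. Zabreiko, M. A. Krasnosel'skii, "Iterations of operators and fixed points," *Dokl. Akad. Nauk SSSR* 196, 1971; H. Steinlein, "Ein Satz über den Leray–Schauderschen Abbildungsgrad," *Math. Z.* 126, 1972.
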